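\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Quantile}{Quantile}

\title{A Short Proof of the Coverage Approximation\\ in Multi-Agent Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated weighted conformal prediction (PFWCP) is calibrated through a limit theorem of Vejling et al., which compares its calibration-conditional coverage with a weighted quantile of Beta variables. The original proof rests on six lemmas, McDiarmid's inequality and estimates of Jensen's gap. We give a half-page proof from the law of large numbers and the variance of a Beta distribution. The idea is to hold the test point fixed: the agents then eventually agree on whether to cover it, so the aggregation rule drops out. The proof needs neither of the original bounds on the density ratios, and with those bounds it gives an explicit rate. An example shows that the theorem cannot be strengthened to a uniform approximation of distribution functions.
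\end{abstract}

\section{Introduction}\label{sec:intro}
Conformal prediction turns a trained model into prediction sets with coverage guarantees \citep{Vovk2005}. An agent with few calibration points can borrow information from other agents, provided that the differences between their distributions are corrected. The PFWCP method of \citet{Vejling2026} does this by combining the density ratio weights of \citet{Tibshirani2019} with the quantile-of-quantiles rule studied by \citet{Humbert2024}.

The main theorem on PFWCP, Proposition~1 of \citet{Vejling2026}, approximates its calibration-conditional coverage (CCC) in distribution by a surrogate that is easy to simulate. This paper gives a direct proof of that theorem under fewer assumptions.

\paragraph{Problem formulation:}
We condition on the training data, so the real-valued score function $\hat s$ is fixed. The number $K$ of agents is also fixed. Agent $k\in[K]=\{1,\dots,K\}$ holds $n_k$ independent and identically distributed (iid) calibration points $(X_i^k,Y_i^k)$ with law $\PP^k=\PP_{Y|X}\PP_X^k$, and $\mathcal D$ denotes all the calibration data. The test point $(X,Y)$ is independent of $\mathcal D$ and has the law $\PP_{Y|X}\PP_X$ of agent~1. We assume that $(\mathcal A1)$ the test score $S=\hat s(X,Y)$ has a continuous distribution function $F$, and $(\mathcal A2)$ $\PP_X\ll\PP_X^k$ for every $k$.

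Put $\omega^k={\rm d}\PP_X/{\rm d}\PP_X^k$, $\omega_i^k=\omega^k(X_i^k)$, $\bar\omega^k=\sum_{i=1}^{n_k}\omega_i^k$ and $\hat s_i^k=\hat s(X_i^k,Y_i^k)$. Then $0<\omega^k(X)<\infty$ almost surely, and a change of measure gives
\begin{equation}\label{eq:means}
\EE[\omega_i^k]=1,\qquad \EE\big[\omega_i^k\,\one[\hat s_i^k<s]\big]=\PP(S<s)=F(s),\quad s\in\mathbb R.
\end{equation}

\paragraph{Preview of proposed proof:}
The CCC is defined by fixing the calibration data and averaging over the test point. We condition in the opposite order. For a fixed test point, each agent decides whether to cover it by comparing a ratio of two sample means with the local level $1-\beta$. By Eq.~\eqref{eq:means}, this ratio tends to the same uniform variable $F(S)$ for every agent. The decision is therefore eventually unanimous, and the CCC tends to $1-\beta$. The surrogate has the same limit, because its Beta variables have mean $1-\beta$ and vanishing variance.

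\paragraph{Related works:}
The only earlier proof of the multi-agent statement that we know is that of \citet{Vejling2026}. Following \citet{Gretton2009}, it compares each weighted empirical distribution function, uniformly in its argument, with that of an auxiliary test sample of random size. It then passes from distribution functions to quantiles.

For a single agent, \citet{PournaderiXiang2026} bound under-coverage by a weighted Dvoretzky--Kiefer--Wolfowitz inequality. The closest work to ours, and the simplest earlier argument that we know, is \citet{Pournaderi2026a}. It avoids uniform convergence by applying one concentration inequality at a population quantile for each tail. Its threshold omits the weight of the test point, and, as noted there, its over-coverage bound does not transfer to the threshold that includes this weight. \citet[Theorem~4.1 and Proposition~4.3]{Pournaderi2026b} treats the test weight through a functional central limit theorem (CLT) and a truncation.

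These single-agent results are quantitatively sharper than ours, and the theorem could be derived from them by bounding the lower tail, bounding the upper tail, restoring the test weight and then aggregating. Our proof replaces the first three steps by one use of the law of large numbers, and it never locates a quantile. Table~\ref{tab:related} summarizes the comparison.

The ingredients are standard. The ratio we use is one minus a weighted conformal $p$-value. \citet[Section~2.1]{Gazin2024} recalls the duality between such $p$-values and prediction sets, and notes that unweighted $p$-values converge by the law of large numbers. \citet[Lemma~D.1]{Jin2023} prove a uniform weighted strong law. Voting among conformal predictors is studied by \citet{Cherubin2019}, and its link to the quantile-of-quantiles rule is pointed out by \citet{Vejling2026}. Our contribution is the observation that convergence of the votes at a single test point is all that the theorem requires.

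\begin{table}[t]
\centering
\caption{Arguments giving two-sided control of the CCC under covariate shift.}
\label{tab:related}
\footnotesize
\begin{tabular}{@{}l|lccl@{}}
\toprule
 & Main tools & Multi-agent & Test weight & Density ratio\\
\midrule
\citet{Vejling2026} & McDiarmid, Jensen's gap & \checkmark & \checkmark & in $[A,B]$\\
\citet{Pournaderi2026a} & Bernstein at two quantiles & $\times$ & $\times$ & bounded\\
\citet{Pournaderi2026b} & Functional CLT, truncation & $\times$ & \checkmark & square integrable\\
This paper & Law of large numbers & \checkmark & \checkmark & arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\section{Coverage of personalized federated weighted conformal prediction}\label{sec:method}
For $u\in(0,1]$ and a finitely supported probability measure $\mu$ on $(-\infty,\infty]$, let $\Quantile(u;\mu)$ be the least $t$ with $\mu((-\infty,t])\ge u$. Two properties are immediate from the finiteness of the support:
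\begin{itemize}
\item[(Q1)] $\Quantile(u;\mu)$ is one of the atoms of $\mu$.
\item[(Q2)] For $s\in\mathbb R$, we have $s\le\Quantile(u;\mu)$ if and only if $\mu((-\infty,s))<u$.
\end{itemize}

\noindent\textbf{\emph{Prediction set:}} fix $\beta\in(0,1)$ and $\tau\in[0,1)$. Let $w_1,\dots,w_K\ge0$ be aggregation weights that sum to one and may depend on $\mathcal D$. The local and aggregate thresholds are
\begin{equation*}
Q_\beta^k=\Quantile\Big(1-\beta;\frac{\sum_{i=1}^{n_k}\omega_i^k\delta_{\hat s_i^k}+\omega^k(X)\delta_\infty}{\bar\omega^k+\omega^k(X)}\Big),\qquad
Q_{\beta,\tau}=\Quantile\Big(1-\tau;\sum_{k=1}^Kw_k\delta_{Q_\beta^k}\Big).
\end{equation*}
As in the original theorem, they use the true density ratios. The prediction set is $\mathcal C_{\beta,\tau}^{\rm wqq}(X)=\{y:\hat s(X,y)\le Q_{\beta,\tau}\}$, and its CCC is
\begin{equation*}
\Gamma=\PP\big(Y\in\mathcal C_{\beta,\tau}^{\rm wqq}(X)\mid\mathcal D\big)=\PP(S\le Q_{\beta,\tau}\mid\mathcal D).
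\end{equation*}

\noindent\textbf{\emph{Beta surrogate:}} the effective sample size of agent $k$ is $n_{\rm eff}^k=(\bar\omega^k)^2/\sum_{i=1}^{n_k}(\omega_i^k)^2$, read as $0$ if $\bar\omega^k=0$. The surrogate is
\begin{equation*}
U_\beta^{(\tau)}=\Quantile\Big(1-\tau;\sum_{k=1}^Kw_k\delta_{U_\beta^k}\Big),\quad\text{where}\quad U_\beta^k\mid\mathcal D\sim{\rm Beta}\big((1-\beta)(n_{\rm eff}^k+1),\,\beta(n_{\rm eff}^k+1)\big).
\end{equation*}
PFWCP takes $w_k\propto n_{\rm eff}^k$ and draws the $U_\beta^k$ independently. Our proof needs neither choice.

\begin{remark}[Sampling model]
\citet{Vejling2026} list exchangeability within each agent among their general assumptions, but their proof takes the points to be iid (see their Lemma~6), as we do. Exchangeability alone does not suffice. If $K=1$ and all calibration points are copies of one draw, then $\Gamma=F(\hat s_1^1)$ is uniform for large $n_1$, whereas $n_{\rm eff}^1=n_1$ and the surrogate concentrates at $1-\beta$.
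\end{remark}

\paragraph{Key theoretical result:}
The original conclusion is written $\Gamma\stackrel{d}{\to}U_\beta^{(\tau)}$. Both sides vary with the sample sizes, so convergence in distribution means that
\begin{equation}\label{eq:weak}
\EE[h(\Gamma)]-\EE[h(U_\beta^{(\tau)})]\to0\quad\text{for every bounded continuous }h.
\end{equation}
Besides $(\mathcal A1)$ and $(\mathcal A2)$, the original theorem assumes that $(\mathcal A3)$ there are constants $0<A\le1\le B<\infty$ such that every $\omega_i^k$ lies in $[A,B]$ almost surely. We prove it without $(\mathcal A3)$ and with no restriction on the relative growth of the sample sizes. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:main}
Assume $(\mathcal A1)$ and $(\mathcal A2)$. As $n_1,\dots,n_K\to\infty$, both $\Gamma$ and $U_\beta^{(\tau)}$ tend to $1-\beta$ in $L^1$. Consequently,
\begin{equation*}
\EE\bigg|\PP\big(Y\in\mathcal C_{\beta,\tau}^{\rm wqq}(X)\mid\mathcal D\big)-\Quantile\Big(1-\tau;\sum_{k=1}^Kw_k\delta_{U_\beta^k}\Big)\bigg|\to0,
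\end{equation*}
and Eq.~\eqref{eq:weak} holds.
\end{proposition}

The original theorem states no rate. Under its assumptions, our argument supplies one, which also bounds the $1$-Wasserstein distance between the two laws.

\begin{proposition}\label{prop:rate}
Assume $(\mathcal A1)$--$(\mathcal A3)$. For all sample sizes, $\EE|\Gamma-U_\beta^{(\tau)}|\le7\sum_{k=1}^K\sqrt{B/(An_k)}$.
\end{proposition}

\section{An example with two agents}\label{sec:example}
Since the common limit in Proposition~\ref{prop:main} is a constant, one might wish to read more into the original theorem: that the two distribution functions become uniformly close, or that the fluctuations of order $n^{-1/2}$ agree. Both statements are false under the original assumptions. The reason is known for a single agent, where the effective sample size does not determine the asymptotic variance of the coverage; see \citet[Proposition~10]{Pournaderi2026a} and \citet[Section~4.1]{Pournaderi2026b}. The following example carries this over to PFWCP. It plays no part in the proof of Proposition~\ref{prop:main}.

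Let $K=2$, $\beta=1/4$, $\tau=1/2$, $w_k\propto n_{\rm eff}^k$ and $n=n_2=6n_1$. Let $\PP_X$ be uniform on $[0,1]$, $Y=X$ and $\hat s(x,y)=|y|$. Give the covariate of agent~2 the density $5/4$ on $[0,3/4]$ and $1/4$ on $(3/4,1]$. Its density ratio equals $4/5$ and $4$ on these intervals, so $(\mathcal A1)$--$(\mathcal A3)$ hold with $A=4/5$ and $B=4$.

\begin{proposition}\label{prop:example}
In this example, as $n\to\infty$,
\begin{equation*}
\sqrt n\,(\Gamma-3/4)\stackrel{d}{\to}\mathcal N(0,3/5),\qquad\text{whereas}\qquad n\,\EE\big[(U_\beta^{(\tau)}-3/4)^2\big]\to3/10.
\end{equation*}
In particular, $\sup_t|\PP(\Gamma\le t)-\PP(U_\beta^{(\tau)}\le t)|$ does not tend to zero.
\end{proposition}

\section{Conclusion}
The coverage approximation for PFWCP follows from the law of large numbers at a fixed test point, for arbitrary density ratios and aggregation weights. It is a first-order statement, and it uses the effective sample sizes only through their divergence. An approximation that also matches the fluctuations of the CCC must account for the dependence between weights and scores.

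\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}
Write $p=1-\beta$ and $V=F(S)$. By $(\mathcal A1)$, $V$ is uniform on $[0,1]$, and it is independent of $\mathcal D$. We realize each calibration sample as an initial segment of an infinite iid sequence.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{The coverage.} By (Q2),
\begin{equation}\label{eq:vote}
S\le Q_\beta^k\iff R_k<p,\qquad\text{where}\quad R_k=\frac{\sum_{i=1}^{n_k}\omega_i^k\,\one[\hat s_i^k<S]}{\bar\omega^k+\omega^k(X)}.
\end{equation}
Condition on $(X,Y)$ and divide the numerator and denominator by $n_k$. By Eq.~\eqref{eq:means} and the strong law of large numbers, they tend to $V$ and $1$, so $R_k\to V$ almost surely. Since $V\ne p$ almost surely, eventually $\one[S\le Q_\beta^k]=\one[V<p]$ for all $k$. By (Q1), $Q_{\beta,\tau}$ is one of the $Q_\beta^k$, so eventually $\one[S\le Q_{\beta,\tau}]=\one[V<p]$ as well. These two indicators have conditional means $\Gamma$ and $p$ given $\mathcal D$. Hence, by bounded convergence,
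\begin{equation}\label{eq:coverage}
\EE|\Gamma-p|\le\EE\big|\one[S\le Q_{\beta,\tau}]-\one[V<p]\big|\to0.
\end{equation}

\emph{The surrogate.} Given $\mathcal D$, the Beta variable $U_\beta^k$ has mean $p$ and variance $p(1-p)/(n_{\rm eff}^k+2)$. Moreover,
\begin{equation}\label{eq:neff}
n_{\rm eff}^k\ge\bar\omega^k\big/\max_{i\le n_k}\omega_i^k\to\infty\quad\text{almost surely},
\end{equation}
because $\bar\omega^k/n_k\to1$ forces $\omega_i^k/i\to0$, and hence $\max_{i\le n_k}\omega_i^k/n_k\to0$. By (Q1), $U_\beta^{(\tau)}$ is one of the $U_\beta^k$. Hence, by bounded convergence,
\begin{equation}\label{eq:surrogate}
\EE\big[(U_\beta^{(\tau)}-p)^2\big]\le\sum_{k=1}^K\EE\Big[\frac{p(1-p)}{n_{\rm eff}^k+2}\Big]\to0.
\end{equation}

Eqs.~\eqref{eq:coverage} and \eqref{eq:surrogate} give $\EE|\Gamma-U_\beta^{(\tau)}|\to0$. Eq.~\eqref{eq:weak} follows because $h$ is uniformly continuous on $[0,1]$.
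\end{proof}

This completes the proof of the main theorem. It remains to prove the two complementary results.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We may assume that every $n_k\ge B$, since otherwise the bound exceeds one. By Eq.~\eqref{eq:vote}, $S\le Q_\beta^k$ if and only if $T_k<0$, where
\begin{equation*}
T_k=\frac1{n_k}\sum_{i=1}^{n_k}\omega_i^k\big(\one[\hat s_i^k<S]-p\big)-\frac{p\,\omega^k(X)}{n_k}.
\end{equation*}
Given $(X,Y)$, the summands are iid with mean $V-p$ and second moment at most $\EE[(\omega_i^k)^2]\le B$. Also $\omega^k(X)\le B$ almost surely, by $(\mathcal A2)$ and $(\mathcal A3)$. With $r_k=\sqrt{2B/n_k}$, we get
\begin{equation*}
\EE\big[(T_k-(V-p))^2\mid X,Y\big]\le B/n_k+B^2/n_k^2\le r_k^2.
\end{equation*}
If $\one[T_k<0]\ne\one[V<p]$, then $|T_k-(V-p)|\ge|V-p|$. By Markov's inequality given $(X,Y)$, this event has probability at most
\begin{equation*}
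\EE\Big[\min\Big\{1,\frac{r_k^2}{(V-p)^2}\Big\}\Big]\le\int_{\mathbb R}\min\{1,r_k^2/u^2\}\,{\rm d}u=4r_k\le6\sqrt{B/n_k}.
\end{equation*}
The inequality in Eq.~\eqref{eq:coverage}, (Q1) and a union bound now give $\EE|\Gamma-p|\le6\sum_k\sqrt{B/n_k}$. The inequality in Eq.~\eqref{eq:neff} gives $n_{\rm eff}^k\ge An_k/B$, so Eq.~\eqref{eq:surrogate} yields $\EE|U_\beta^{(\tau)}-p|\le\sum_k\sqrt{B/(An_k)}$. Add the two bounds and use $A\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $p=3/4$. Write $X_i$, $\omega_i$ and $n_{\rm eff}$ for the covariates, weights and effective sample size of agent~2. Then $\omega_i=4/5$ with probability $15/16$, and $\omega_i=4$ otherwise. By Eq.~\eqref{eq:neff}, $n_{\rm eff}\ge n/5>n_1=n_{\rm eff}^1$. Thus $w_2>1/2$, and both outer quantiles return the value of agent~2.

Since $\EE[(\omega_i)^2]=8/5$, the strong law gives $n/n_{\rm eff}\to8/5$. As $n/n_{\rm eff}\le5$, bounded convergence gives
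\begin{equation*}
n\,\EE\big[(U_\beta^{(\tau)}-p)^2\big]=\EE\Big[\frac{np(1-p)}{n_{\rm eff}+2}\Big]\to\frac3{16}\cdot\frac85=\frac3{10}.
\end{equation*}

For the coverage we use the classical argument for sample quantiles, as in \citet[Proposition~10]{Pournaderi2026a}. Let $Q(c)$ be the threshold of agent~2 with the test weight replaced by a constant $c>0$. It depends only on $\mathcal D$ and is nondecreasing in $c$. With $F(\infty)=1$, it follows that
\begin{equation}\label{eq:sandwich}
F(Q(4/5))\le\Gamma\le F(Q(4)).
\end{equation}
Fix $z\in\mathbb R$ and take $n$ so large that $t_n=p+z/\sqrt n\in(0,1)$. Then
\begin{equation*}
F(Q(c))\le t_n\iff\frac1{\sqrt n}\sum_{i=1}^n\omega_i\big(\one[X_i\le t_n]-p\big)\ge\frac{pc}{\sqrt n}.
\end{equation*}
For each $n$, the summands are iid, bounded by $4$ in absolute value, and have mean $z/\sqrt n$. Their variance tends to
\begin{equation*}
\frac{15}{16}\Big(\frac45\cdot\frac14\Big)^2+\frac1{16}\Big(4\cdot\frac34\Big)^2=\frac35.
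\end{equation*}
By the Lindeberg CLT, whose condition holds because the summands are uniformly bounded, the normalized sum converges in distribution to $\mathcal N(z,3/5)$. Hence $\PP(F(Q(c))\le t_n)\to\Phi(z/\sqrt{3/5})$ for every $c$, where $\Phi$ is the standard normal distribution function. Eq.~\eqref{eq:sandwich} gives the stated limit for $\Gamma$.

If the supremum in the proposition tended to zero, then $\sqrt n(U_\beta^{(\tau)}-p)$ would also converge in distribution to $\mathcal N(0,3/5)$. Fatou's lemma, applied to its square, would give $3/5\le3/10$, a contradiction.
\end{proof}

\end{document}
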